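# How Many Options to Show a Tempted User: The Limits of Behavioral Data in Tree-Structured Feeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longer list of recommendations gives a user better things to choose from, and also more chances to click on impulse. Kleinberg, Mullainathan and Raghavan modeled this trade-off and showed that the number of options that maximizes engagement need not maximize utility. We ask how well *any* use of behavioral data can do. We work in their model with independent, identically distributed options whose values are nonnegative and independent of temptation.

When each option is tempting with sufficiently small probability, no rule guarantees more than an $e^{-1/e}+\varepsilon$ fraction of the optimal utility, where $e^{-1/e}\approx0.692$. This holds however large the optimal utility is. It holds even for a randomized rule that knows the user's behavior at every menu size and measures utility exactly at one size of its choice.

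The constant is tight. If the average item is worth at least the outside option, an explicit menu size attains it up to an additive loss that depends only on the temptation probability. Without this condition, a rule based on mean session lengths attains it up to error terms that are negligible when temptation is rare, sessions are long, and the optimal surplus per item is bounded away from zero. We also show that every pair of positive integers occurs as the utility-maximizing and engagement-maximizing menu sizes of some instance.

## 1 Introduction

It is by now a familiar worry that engagement is a poor measure of what users get from a platform. A natural response is to read behavior more carefully. A platform can track when users leave and which designs drive them away, and it can interpret these observations through a correct model of their psychology. How much can this achieve?

Picture a librarian who lays out books for a regular visitor. Each added book might be the best on the table. It might also be the gossip memoir that the visitor will grab without looking at the rest. Suppose the librarian knows exactly how often this happens. She still does not know how many books to lay out, because that depends on how much better the best of twenty is than the best of five. Watching the visitor pick a book shows which one won, but not by how much.

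Kleinberg, Mullainathan and Raghavan [9] capture this situation in their model of tree-structured feeds. The platform shows $d$ options at each step, and we call $d$ the *width*. If some option tempts the user's impulsive system 1, the user takes it. Otherwise the deliberate system 2 takes the best option or leaves. They derive the user's policy and observe numerically that the engagement-maximizing width $d_T$ tends to exceed the utility-maximizing width $d_S$. They also give one instance with $(d_S,d_T)=(2,1)$. They give no guarantee for any method of choosing the width.

**The present work: the best guarantee available from behavior.** We study the version of the model used in their width comparisons. Options are i.i.d., and each is tempting with probability $p$, independently of its nonnegative value. Let $\mathrm{OPT}$ be the user's utility at the best width, in units of the outside option, and let
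$$\kappa=e^{-1/e}\approx 0.692 .$$

1. *The ranking of widths by engagement is unconstrained.* Every ranking of $1,\dots,n$ is compatible with every utility-maximizing width $k\le (n-2)/3$. Hence all pairs $(d_S,d_T)$ occur (Theorem 3.1).
2. *No behavioral rule beats $\kappa$.* For every $\varepsilon>0$ and all sufficiently small $p$, every rule obtains at most $(\kappa+\varepsilon)\mathrm{OPT}$ on some instance, and $\mathrm{OPT}$ can be taken arbitrarily large. One exact measurement of utility does not help (Theorem 4.2).
3. *The constant $\kappa$ is attained.* Suppose $p\le 1/2$. If the mean value is at least the outside option, a width depending only on $p$ gives $\kappa\,\mathrm{OPT}-6$ (Theorem 5.1). For arbitrary means, a rule that reads the engagement curve gives $(1-p)\kappa\,\mathrm{OPT}$ minus explicit error terms (Theorem 5.4). In that setting, rules that know only the temptation and satiation probabilities guarantee no constant fraction (Proposition 5.3).

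**Implications.** In this model, a platform that understands its users' psychology perfectly can still be forced to lose about 31% of their utility. The loss comes from not knowing how strongly users prefer one item to another, so better logging cannot remove it. The platform can nevertheless do far better than maximizing engagement, which keeps only an $O(p)$ fraction of the utility on our hard instances. When the average item is worthwhile and $p$ is small, the rule with the optimal constant is to show about $1/(ep)$ options.

## 2 A Model of Choice from a Menu

### 2.1 User decisions

We use the model of [9, Section 6] with identically distributed options and outside option $W=1$. An *instance* consists of a temptation probability $p\in(0,1)$, a span $q\in[0,1)$, and a distribution $\mathcal V$ on $[0,\infty)$ with distribution function $F$ and finite mean $\bar v$.

- At each step the user sees $d$ fresh options. Each is tempting with probability $p$ and has a value drawn from $\mathcal V$. All draws are independent.
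- If any option is tempting, the user consumes a random tempting option. Otherwise system 2 sees the values, and either consumes a best option or leaves. It breaks ties among options uniformly, and continues when indifferent.
- The user starts out *interested*. After each item, an interested user stays interested with probability $q$ and is otherwise permanently *satiated*. An item of value $v$ yields $v-1$ to an interested user and $-1$ to a satiated one.

Let $U_d$ be the expected utility of a visit when system 2 acts optimally. The user visits if and only if $U_d\ge0$. The *utility* is $S_d=\max(U_d,0)$, and $\mathrm{OPT}=\max_dS_d$. The *engagement* $T_d$ is the expected number of items consumed, which is zero if the user does not visit. We write $d_S$ and $d_T$ for maximizers of $U_d$ and $T_d$.

Define
$$s_d=(1-p)^d,\qquad w_d=\frac1{s_d}-1,\qquad c_d=1+(1-q)w_d=q+\frac{1-q}{s_d}.$$
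System 2 controls a step with probability $s_d$. A satiated user consumes $w_d$ more items on average. Thus $c_d$ is the cost of an item together with the expected unwanted consumption that immediately follows it. Note that $1\le c_d\le1/s_d$.

Let $M_d$ be the maximum of $d$ values. Its mean
$$m(d)=\int_0^\infty\big(1-F(v)^d\big)\,dv$$
is defined for all real $d\ge1$. It is continuous, nondecreasing and concave, and $\bar v\le m(d)\le d\bar v$. Put
$$\Psi_d(\tau)=(1-s_d)(\bar v-\tau)+s_d\,\mathbb E(M_d-\tau)^+ .$$
The next lemma is [9, Theorem 6.1] in a form convenient for us.

**Lemma 2.1.** *$U_d$ is the unique solution of $u=\Psi_d(c_d-qu)$, and for every real $u$,*
$$U_d\ge u\iff\Psi_d(c_d-qu)\ge u. \tag{1}$$
*An interested system 2 continues exactly when $M_d\ge\tau_d:=c_d-qU_d$. Let $\delta_d=s_d\Pr[M_d<\tau_d]$ be the probability that an interested user leaves at a given step. If the user visits, then*
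$$T_d=w_d+\frac{1-\delta_d/s_d}{1-q+q\delta_d}. \tag{2}$$

*Proof.* Consuming an item of value $v$ while interested is worth $v-1+qU_d-(1-q)w_d=v-\tau_d$ in total. This gives the policy and the fixed-point equation. The map $u\mapsto\Psi_d(c_d-qu)$ is $q$-Lipschitz, so $u-\Psi_d(c_d-qu)$ is strictly increasing. This gives uniqueness and (1). Solving $T_d=(1-\delta_d)(c_d+qT_d)$ gives (2). ∎

The user visits at only finitely many widths, because $\Psi_d(c_d)\le(1-s_d)(\bar v-c_d)+s_dd\bar v\to-\infty$.

We will compare $U_d$ with a simpler quantity. Let
$$G_d=(1-s_d)\bar v+s_d\,m(d),\qquad L_d=\frac{G_d-1}{1-q}.$$
Here $L_d$ is the utility of a user who consumes at every step until satiated and then stops at once. Since $\Psi_d(\tau)=G_d-\tau+s_d\mathbb E(\tau-M_d)^+$, the fixed-point equation reads
$$(1-q)U_d=G_d-c_d+s_d\,\mathbb E(\tau_d-M_d)^+ . \tag{3}$$

**Lemma 2.2.** *For every width $d$:*

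1. *$L_d-w_d\le U_d\le L_d^++1$.*
2. *$S_d\le G_d/(1-q)$. If $T_d\ge1/(1-q)$, then $0\le U_d\le L_d$.*
3. *If $q\ge1/2$ and $U_d\ge1+1/s_d$, then $T_d=w_d+1/(1-q)$.*

*Proof.* We drop subscripts.

For part 1, the lower bound follows from (3), and it is an equality if $\tau\le0$. If $\tau>0$, then $\mathbb E(\tau-M)^+\le\tau=c-qU$, so
$$(1-q+qs)U\le G-(1-s)c\le(1-q)L+s .$$
Now use $1-q+qs\ge\max(1-q,s)$.

For part 2, the user is present and interested at step $t=0,1,\dots$ with probability at most $q^t$, and then collects expected value at most $G$. So the expected total value is at most $G/(1-q)$. Utility is total value minus $T$.

For part 3, we have $qU\ge q+q/s\ge c$. Hence $\tau\le0$ and $\delta=0$, and (2) applies. ∎

The optimal menu never contains much more than one tempting option in expectation.

**Proposition 2.3.** *$d_S\le\lceil1/p\rceil$. Moreover, if $p\le1/2$, then $s_d\ge1/8$ for all $d\le\lceil1/p\rceil$.*

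*Proof.* Fix $\tau$ and let $H(d)=\mathbb E\max(M_d,\tau)-\bar v$, so that $\Psi_d(\tau)=\bar v-\tau+s_dH(d)$. The function $H$ is concave and nonnegative on $d\ge1$. So for integers $d\ge1/p$,
$$H(d+1)\le\frac d{d-1}H(d)\le\frac{H(d)}{1-p},$$
and therefore $\Psi_{d+1}\le\Psi_d$. Since $\Psi_{d+1}$ is strictly decreasing and $c_{d+1}>c_d$, we get $\Psi_{d+1}(c_{d+1}-qU_d)<U_d$. By (1), $U_{d+1}<U_d$. Finally, $(1-p)^{1/p+1}\ge1/8$ for $p\le1/2$. ∎

### 2.2 Platform decisions

A *behavioral rule* chooses a width, possibly at random. Its input is $p$, $q$, the set of widths at which the user visits, and $\delta_d$ for each such width. We call this input the *behavior* of the instance.

This is everything that logs could reveal. Suppose the platform tests every width on infinitely many sessions. Suppose it even records which options were tempting and when the user became satiated, along with the position of each click. By symmetry among positions, the distribution of these records at a visited width is determined by $p,q,d$ and $\delta_d$. Only the values are hidden.

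A rule *with one survey* may also name a width $d$ after seeing the behavior, and learn $S_d$ exactly, before it makes its choice.

## 3 Maximizing Engagement: Basic Results

We first show that the instance with $(d_S,d_T)=(2,1)$ in [9, Example 4] is one case of a general phenomenon.

**Theorem 3.1.** *Let $k\ge1$ and $n\ge3k+2$, and fix any strict ordering of $\{1,\dots,n\}$. There is an instance with $q=0$ and finitely many values, all greater than $1$, in which*

- *the user visits exactly at widths $1,\dots,n$;*
- *$T_1,\dots,T_n$ are in the given order; and*
- *$k$ is the unique utility-maximizing width.*

*In particular, every pair of positive integers occurs as $(d_S,d_T)$.*

*Proof.* We make engagement asymptotically flat and then perturb it.

Take $\lambda_1,\dots,\lambda_n>0$ with $\lambda_i/i$ strictly decreasing. Let $J\in\{0,\dots,n\}$ satisfy $\Pr[J<i]=e^{-\lambda_i/i}$ for $1\le i\le n$. An option has value $1+p(J+\frac12)$.

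As $q=0$, we have $\tau_d=1/s_d\ge1+pd$. For $d>n$ this exceeds every value, so $U_d<0$. For $d\le n$ we have $\tau_d=1+pd+O(p^2)$, so for small $p$ a value lies below $\tau_d$ exactly when $J<d$. By Lemma 2.1, as $p\to0$,
$$\frac{U_d}p\to u(d):=\frac{1-e^{-\lambda_d}}2+\sum_{i=d+1}^n\big(1-e^{-\lambda_id/i}\big)>0,\qquad T_d\to1-e^{-\lambda_d}.$$

First let all $\lambda_i$ equal $\lambda$. For $1\le d<n$,
$$\Gamma_d(\lambda):=u(d+1)-u(d)=\sum_{i=d+1}^ne^{-\lambda d/i}\big(1-e^{-\lambda/i}\big)-\big(1-e^{-\lambda}\big).$$
This is strictly decreasing in $d$, and it tends to $-1$ as $\lambda\to\infty$. For $d\le k$,
$$\lim_{\lambda\to0}\frac{\Gamma_d(\lambda)}\lambda=\sum_{i=d+1}^n\frac1i-1\ge\ln\frac{n+1}{k+1}-1>0 .$$
If $k=1$, choose $\lambda$ with $\Gamma_1<0$. Otherwise, by continuity, choose $\lambda$ with $\Gamma_{k-1}+\Gamma_k=0$, so that $\Gamma_{k-1}>0>\Gamma_k$. In both cases $k$ is the unique maximizer of $u$.

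Now perturb the $\lambda_i$ into the given order. A small enough perturbation keeps $\lambda_i/i$ strictly decreasing and keeps $k$ the unique maximizer. Then take $p$ small. ∎

As in the example of [9], these instances have zero span and small utility. With a longer span and larger utility, engagement can err in only one direction.

**Proposition 3.2.** *If $p\le1/2$, $q\ge1/2$ and $\mathrm{OPT}\ge9$, then $d_T\ge d_S$.*

*Proof.* Proposition 2.3 and Lemma 2.2(3) give $T_{d_S}=w_{d_S}+1/(1-q)$. By (2), this exceeds $T_d$ for every $d<d_S$. ∎

Instances with tiny utility also explain why our guarantees have additive terms. Appendix B shows that without such a term, a deterministic behavioral rule guarantees no positive fraction of $\mathrm{OPT}$. The next section gives an obstacle that persists however much utility is at stake.

## 4 A Lower Bound for All Behavioral Rules

Consider two catalogs. In the first, excellent items are much more common than tempting ones. A short menu already contains one, and from then on utility is roughly proportional to $s_d$. In the second, excellent items are very rare. The best of $d$ options then improves linearly in $d$, and utility is roughly proportional to $s_d\ln(1/s_d)$.

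After dividing by their maxima, these curves are $s$ and $e\,s\ln(1/s)$. They cross at $s=\kappa$.

To turn this into a lower bound, we need the two catalogs to produce identical behavior. This includes the widths at which interested users sometimes walk away, and the width at which they stop visiting. Call a random variable $Z$ *admissible* if $\mathbb EZ=1$ and $\Pr[Z=0]=\Pr[Z\ge1]=1/2$.

**Lemma 4.1.** *Fix $p$ and $q$. For every sufficiently large integer $D$ there is $K>c_D$ such that all instances with values $KZ$, for admissible $Z$, have the same behavior. The user visits exactly at widths $d\le D$, and for these widths*
$$S_d=\frac{G_d-(1-\delta_d)c_d}{1-q+q\delta_d}. \tag{4}$$

*Proof.* We have $c_d-c_{d-1}=(1-q)p/s_d$. So the length of the interval $\big(c_D,\frac12(c_D+c_{D+1})\big]$ is exponential in $D$. Choose $K$ in this interval. If $q>0$, require also that
$$c_d\notin(qK,\;qK+D]\quad\text{for all }d\le D. \tag{5}$$
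This excludes a set of measure at most $D^2/q$, so it is possible for large $D$.

*Visits.* For $d\le D$ we have $\Psi_d(c_d)\ge(1-s_d)(K-c_d)>0$, so the user visits by (1). For $d>D$ we have $c_d-K\ge\frac12(c_d-c_{d-1})$. Also $s_dm(d)\le s_ddK\le d$, because $K\le c_d\le1/s_d$. Using $1-s_d\ge p$, we get
$$\Psi_d(c_d)\le-\frac{(1-q)p^2}{2s_d}+d .$$
If $D$ is large, this is negative for all $d>D$.

*Exits.* Let $d\le D$. Since $\tau_d\le c_d<K$, every positive value is accepted. So $\delta_d=0$ if $\tau_d\le0$, and $\delta_d=s_d2^{-d}$ otherwise. We check that the case does not depend on $Z$.

If $q=0$, then $\tau_d=c_d>0$. If $q>0$, then (1) with $u=c_d/q$ shows that $\tau_d\le0$ if and only if $qG_d\ge c_d$. We have $K\le G_d\le K+s_ddK$.

- If $c_d\le qK$, then $qG_d\ge c_d$ for every $Z$.
- If $c_d>qK$, then $qKs_d<1$. By (5), $qG_d<qK+D<c_d$ for every $Z$.

Finally, $s_d\mathbb E(\tau_d-M_d)^+=\delta_d\tau_d$ whatever the sign of $\tau_d$. Substituting this in (3) gives (4). ∎

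**Theorem 4.2.** *For every $\varepsilon>0$ there is $p_0>0$ with the following property. Fix $p\le p_0$, $q\in[0,1)$, $C>0$, and a randomized behavioral rule with one survey. Then there is a three-point distribution $\mathcal V$ with $\bar v>1$ such that $\mathrm{OPT}\ge C$ and the chosen width $\hat d$ satisfies*
$$\mathbb E\,S_{\hat d}\le(\kappa+\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Let $R>1$ be a large constant, to be chosen in terms of $\varepsilon$, and let $p\le1/(4R)$. For $0<\alpha\le1/2$ and $0<\eta\le1/4$, define the admissible variable
$$Z=\begin{cases}0&\text{with probability }1/2,\\ 2(1-\alpha)&\text{with probability }1/2-\eta,\\ 2(1-\alpha)+\alpha/\eta&\text{with probability }\eta .\end{cases}$$
Take $D$ and $K\ge4$ from Lemma 4.1, and use values $KZ$. Then
$$m(d)=K\big[(1-\alpha)\mu_{1/2}(d)+\alpha\mu_\eta(d)\big],\qquad \mu_\eta(d):=\frac{1-(1-\eta)^d}\eta=\sum_{j=0}^{d-1}(1-\eta)^j .$$

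Instances of *type A* have $\eta=\eta_A:=Rp$, and instances of *type B* have $\eta=\eta_B:=p/R$. For both types, draw $\ln(2\alpha)$ uniformly from $[-R,0]$. All these instances have the same behavior. It suffices to show that for one of the two types, the average of $S_{\hat d}/\mathrm{OPT}$ is at most $\kappa+\varepsilon$.

*Step 1: the survey barely separates the types.* The surveyed width $d$ depends only on the behavior and the rule's randomness. If $d=1$ or $d>D$, the answer is the same in every instance. Otherwise, by (4), the answer is a fixed increasing affine function of $\alpha\nu_\eta$, where
$$\nu_\eta=\mu_\eta(d)-\mu_{1/2}(d).$$

For $j\ge1$ we have $2^{-j}\le\frac23(1-\eta)^j$. Also $\mu_\eta(d)\ge7/4$. Hence $\nu_\eta\ge(\mu_\eta(d)-1)/3\ge\mu_\eta(d)/7$. Since $\mu_\eta(d)$ decreases in $\eta$ while $\eta\mu_\eta(d)$ increases,
$$\nu_{\eta_A}\le\nu_{\eta_B}\le\mu_{\eta_B}(d)\le R^2\mu_{\eta_A}(d)\le7R^2\nu_{\eta_A}.$$

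So under the two types, $\ln(\alpha\nu_\eta)$ is uniform on two intervals of length $R$ that are offset by at most $\ln(7R^2)$. The two distributions of $\hat d$ are therefore within total variation distance $\ln(7R^2)/R$. Let $\sigma_A$ and $\sigma_B$ be the means of $s_{\hat d}$ under the two types. Then
$$|\sigma_A-\sigma_B|\le\frac{\ln(7R^2)}R . \tag{6}$$

*Step 2: the types have different utility curves.* Normalize by $X_d=(1-q)pS_d/(\alpha K)$. We have
$$\alpha s_d\mu_\eta(d)\le G_d/K\le2+\alpha s_d\mu_\eta(d)\qquad\text{and}\qquad 1/\alpha\le2e^R.$$
Lemma 2.2(2) gives the first bound below. The second follows from (3), using $K\ge4$ and $c_d\le8$ for $d\le\lceil 1/p\rceil$:
$$X_d\le p\,s_d\mu_\eta(d)+4e^Rp\quad\text{for all }d,$$
$$X_d\ge p\,s_d\mu_\eta(d)-4e^Rp\quad\text{for }d\le\lceil1/p\rceil .$$

Write $\psi(s)=s\ln(1/s)$.

- For type A, $p\,s_d\mu_\eta(d)\le s_d/R$ for all $d$. At $d=\lceil1/(p\sqrt R)\rceil$, the left side tends to $e^{-1/\sqrt R}(1-e^{-\sqrt R})/R$ as $p\to0$.
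- For type B, $p\,s_d\mu_\eta(d)\le pd\,s_d\le\psi(s_d)$ for all $d$. At $d=\lceil1/p\rceil$, the left side tends to $R(1-e^{-1/R})/e$ as $p\to0$.

Both $e^{-1/\sqrt R}(1-e^{-\sqrt R})$ and $R(1-e^{-1/R})$ tend to $1$ as $R\to\infty$. So we can choose $R$, and then $p_0$, such that the bound in (6) is at most $\varepsilon/2$ and, for all $d$,
$$\frac{S_d}{\mathrm{OPT}}\le s_d+\frac\varepsilon2\quad\text{(type A)},\qquad\qquad\frac{S_d}{\mathrm{OPT}}\le e\psi(s_d)+\frac\varepsilon2\quad\text{(type B)}.$$
These choices do not depend on $q$, $\alpha$ or $K$. They also keep $\max_dX_d$ bounded away from zero. Taking $D$ large, and hence $K$ large, therefore gives $\mathrm{OPT}\ge C$ in every instance.

*Step 3: one type suffers.* If $\sigma_B\le\kappa$, the average ratio under type A is at most $\sigma_A+\varepsilon/2\le\kappa+\varepsilon$.

Suppose instead that $\sigma_B>\kappa$. The function $\psi$ is concave, it decreases on $[1/e,1]$, and $e\psi(\kappa)=\kappa$. By Jensen's inequality, the average ratio under type B is at most $e\psi(\sigma_B)+\varepsilon/2\le\kappa+\varepsilon/2$. ∎

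Engagement maximization does much worse on these instances. For large $D$ we have $w_D>w_{D-1}+1/(1-q)$, so $d_T=D$ by (2). For fixed $R$, Step 2 gives $X_D\le pDs_D+4e^Rp=O(p)$. Thus $S_{d_T}=O(p)\cdot\mathrm{OPT}$.

## 5 How a Platform Can Match the Lower Bound

Write $\rho=-\ln(1-p)$. Let $h(d)=m(d)-\bar v$ be the gain from choosing among $d$ options. It is nondecreasing and concave, $h(1)=0$, and
$$(1-q)L_d=\bar v-1+s_dh(d). \tag{7}$$

### 5.1 When the average item is worthwhile

**Theorem 5.1.** *Let $d^\circ=1+\lceil1/(e\rho)\rceil$. In every instance,*
$$S_{d^\circ}\ge\kappa\,\mathrm{OPT}-\frac1{\kappa(1-p)^2}-\frac{(1-\kappa)(1-\bar v)^+}{1-q}.$$

*Proof.* Let $k=d^\circ-1$. We claim that $s_{d^\circ}h(d^\circ)\ge\kappa\,s_dh(d)$ for every $d$. This is trivial for $d=1$. For $2\le d\le d^\circ$, it holds because $h$ is nondecreasing and $s_{d^\circ}/s_d\ge e^{-\rho(k-1)}\ge\kappa$.

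For $d=j+1>d^\circ$, concavity gives $h(d^\circ)\ge(k/j)h(d)$. So it suffices to show $ke^{-\rho k}\ge\kappa\,je^{-\rho j}$. The function $ye^{-\rho y}$ increases up to $y=1/\rho$, where it equals $1/(e\rho)$, and then decreases. If $k\ge1/\rho$ we are done. Otherwise $1/(e\rho)\le k<1/\rho$, and so $ke^{-\rho k}\ge\kappa/(e\rho)\ge\kappa\,je^{-\rho j}$. This proves the claim.

By the claim and (7),
$$L_{d^\circ}\ge\kappa L_{d_S}-\frac{(1-\kappa)(1-\bar v)^+}{1-q}.$$
Now apply Lemma 2.2(1). If $L_{d_S}<0$, then $\mathrm{OPT}\le1$ and the asserted bound is negative. Otherwise $L_{d_S}\ge\mathrm{OPT}-1$ and $S_{d^\circ}\ge L_{d^\circ}-w_{d^\circ}$. The theorem follows from $\kappa+w_{d^\circ}\le1/s_{d^\circ}\le e^{1/e+2\rho}$. ∎

**Corollary 5.2.** *Consider the instances with $p\le1/2$ and $\bar v\ge1$. The largest $\beta$ for which some behavioral rule guarantees $\beta\,\mathrm{OPT}-C$, for some constant $C$, is exactly $e^{-1/e}$. This remains so if the rule may randomize and use one survey, and if $C$ may depend on $p$ and $q$.*

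*Proof.* Theorem 5.1 gives $\beta=\kappa$ with $C=6$. Theorem 4.2 rules out every larger $\beta$. ∎

### 5.2 When the average item is not worthwhile

A random recommendation may be worse than the outside option even though the best of several is better. The user may then benefit only within a narrow window of widths, and the platform has to locate it.

**Proposition 5.3.** *For every $n$ there is $\gamma>0$ such that the following holds for all sufficiently small $p$ and all $q\ge1-\gamma/3$. For any randomized rule that uses only $p$ and $q$, some two-point distribution has $\mathrm{OPT}\ge\gamma/(1-q)$ and $\mathbb E\,S_{\hat d}\le\mathrm{OPT}/n+1$.*

*Proof.* For $j=1,\dots,n$, the function $f_j(x)=e^{-x}(1-e^{-jx})$ on $[0,\infty)$ has the unique maximizer $x_j=\ln(1+j)/j\le\ln2$. These points are distinct, so we can choose disjoint open intervals $I_j\ni x_j$. Choose constants $A_j$ and $\gamma>0$ such that $A_jf_j(x_j)\ge1+3\gamma$, and $A_jf_j\le1-\gamma$ outside $I_j$.

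In instance $j$, the value is $A_j$ with probability $1-(1-p)^j$ and is $0$ otherwise. Then $G_d=(1-s_d)\bar v+A_jf_j(\rho d)$, and $\bar v\le\gamma$ for small $p$.

If $\rho d\notin I_j$, then $L_d\le0$, so $S_d\le1$ by Lemma 2.2(1). At $d=\lceil x_j/\rho\rceil$ we have $G_d\ge1+2\gamma$ and $w_d\le3$ for small $p$. Hence $\mathrm{OPT}\ge2\gamma/(1-q)-3\ge\gamma/(1-q)$. Finally, $\Pr[\rho\hat d\in I_j]\le1/n$ for some $j$. ∎

The engagement curve locates the window. Define the *plateau*
$$P=\{d:\ T_d\ge1/(1-q)\},$$
the set of widths at which the mean session is at least as long as the mean duration of interest.

**The plateau rule.** If $q<1/2$ or $P$ is empty, choose $d^\circ$. Otherwise let $b=s_{\min P}$ and $a=s_{\max P}$, and choose the smallest $\hat d$ with
$$s_{\hat d}\le\sigma:=\kappa b+(1-\kappa)a .$$
In words, the rule moves 31% of the way along the plateau, where distance is measured by the probability of an impulsive click.

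**Theorem 5.4.** *In every instance with $p\le1/2$, the plateau rule satisfies*
$$S_{\hat d}\ge(1-p)\,\kappa\,\mathrm{OPT}-7\,\mathrm{OPT}^{2/3}-\frac{2p}{1-q}.$$

The guaranteed fraction tends to $\kappa$ when $p\to0$ and $\mathrm{OPT}\to\infty$ while the surplus per item, $(1-q)\mathrm{OPT}$, stays bounded away from zero. This covers the instances of Proposition 5.3 as $q\to1$. It also covers those of Theorem 4.2, so the limiting fraction is optimal. We have not optimized the error terms, and the bound is informative only for large $\mathrm{OPT}$.

*Proof.* If $\mathrm{OPT}\le512$, the right side is not positive. So assume $\mathrm{OPT}>512$. If $q<1/2$, Theorem 5.1 gives $S_{d^\circ}\ge\kappa\,\mathrm{OPT}-7$, which suffices. So assume $q\ge1/2$. Then Proposition 2.3 and Lemma 2.2(3) give $d_S\in P$, and hence $b\ge1/8$.

Using real widths, regard $G$, $L$ and $h$ as functions of $s=(1-p)^d\in(0,1-p]$. Let $L^*$ be the maximum of $L$ on $[a,b]$, and let $\Delta=(L(a)-L(b))^+$. By Lemma 2.2(2),
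$$L(a)\ge0,\qquad L(b)\ge0,\qquad L^*\ge\mathrm{OPT}.$$
In particular, $\Delta\le L(a)$.

*Step 1: $L(\sigma)\ge\kappa L^*-\Delta/2$.* This is trivial if $a=b$, so let $a<b$. Up to an affine function of $s$, the function $(1-q)L(s)$ is the integral over $v$ of $s(1-F(v)^d)$.

If $F(v)=0$, this integrand is linear in $s$. Otherwise it equals $f(s)=s-s^{1+\lambda}$ with $\lambda=-\ln F(v)/\rho\ge0$. Then
$$-sf''(s)=\lambda(1+\lambda)s^\lambda$$
is nonnegative and nondecreasing. So Lemma A.1 applies to each integrand minus its chord over $[a,b]$. Let $\chi$ be the chord of $L$ over $[a,b]$. Integrating over $v$ gives
$$L(\sigma)-\chi(\sigma)\ge\kappa\big(L(t)-\chi(t)\big)\qquad\text{for all }t\in[a,b].$$
Now $\chi(t)\le L(b)+\Delta$ and $\chi(\sigma)\ge\kappa L(b)+(1-\kappa)\Delta$. Hence $L(\sigma)\ge\kappa L(t)-(2\kappa-1)\Delta$, and $2\kappa-1<1/2$.

*Step 2: $\Delta\le2\sqrt{a/b}\;L^*$.* Let $x=\ln(b/a)$. If $x\le1$, this follows from $\Delta\le L^*$.

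Otherwise let $t=b/e\in[a,b]$. As $h$ is nonnegative and concave in $\ln(1/s)$, we have $h(a)\le x\,h(t)$. So $a\,h(a)\le\theta\,t\,h(t)$, where
$$\theta=xe^{1-x}\le\min\big(1,\,2e^{-x/2}\big).$$
By (7),
$$L(a)-L(b)=\frac{a\,h(a)-b\,h(b)}{1-q}\le\theta\,\frac{t\,h(t)-b\,h(b)}{1-q}=\theta\big(L(t)-L(b)\big)\le\theta L^* .$$

*Step 3: $\Delta\le8/a+2p/(1-q)$.* The ratio $G/s=(1/s-1)\bar v+m(d)$ is nondecreasing in $d$. So $G(s')\ge(1-p)G(s)$ whenever $(1-p)s\le s'\le s$. Equivalently,
$$L(s')\ge(1-p)L(s)-\frac p{1-q}. \tag{8}$$
The width $d=1+\max P$ is not in $P$. By parts 1 and 3 of Lemma 2.2,
$$L_d\le U_d+w_d<2/s_d\le4/a .$$
Applying (8) with $s=a$ and $s'=s_d$ gives $\Delta\le L(a)\le8/a+2p/(1-q)$.

*Step 4: combining the bounds.* Let $\zeta=4\,\mathrm{OPT}^{-1/3}<1/2$. If $a/b\le\zeta^2$, Step 2 gives $\Delta/2\le\zeta L^*$. Otherwise $a>\zeta^2/8$, and Step 3 gives $\Delta/2\le32/\zeta^2+p/(1-q)$. In either case, Step 1 gives
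$$L(\sigma)\ge(\kappa-\zeta)\mathrm{OPT}-\frac{32}{\zeta^2}-\frac p{1-q}=\kappa\,\mathrm{OPT}-6\,\mathrm{OPT}^{2/3}-\frac p{1-q}.$$
Finally, $(1-p)\sigma\le s_{\hat d}\le\sigma$, so $w_{\hat d}\le16/\kappa<\mathrm{OPT}^{2/3}$. The theorem follows from (8) and $S_{\hat d}\ge L_{\hat d}-w_{\hat d}$. ∎

## 6 Related Work

The model, the threshold policy and the comparison of $d_S$ with $d_T$ are due to Kleinberg, Mullainathan and Raghavan [9]. Their approximation guarantee for engagement maximization concerns linear feeds. We know of no earlier approximation guarantee for choosing the width of their tree feed, and no lower bound against all behavioral rules for that problem.

The closest later work is by Anwar, Dhillon and Schoenebeck [2]. In a different model of temptation, they note that an extra recommendation can harm the user. They optimize which items to show, using explicit feedback to estimate values. Besbes, Kanoria and Kumar [3] show that a platform with a fixed number of slots can improve utility without measuring it, by mixing popular and niche items. Agarwal et al. [1] infer utility from users' returns to the platform. Shirali [10] studies users with inconsistent preferences who steer the algorithm themselves. Dong, Jhunjhunwala and Kanoria [5] optimize the size of a recommendation set against search and communication costs.

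That a tempted person may prefer a smaller menu is central to Gul and Pesendorfer [6], and Iyengar and Lepper [7] give experimental evidence of choice overload. Weighing the diminishing gain from more draws against their cost goes back to Stigler [11].

Several of our tools are standard. Theorem 4.2 is an indistinguishability argument in the style of Le Cam, and hiding a scale behind a log-uniform prior is a familiar device. Passing to a probability coordinate in which the objective is concave parallels the use of revenue curves in prior-independent auctions [4]. Lemma A.1 uses a sign-change comparison of the kind found in the theory of Chebyshev systems [8].

## 7 Conclusion

In the tree model with i.i.d. options, behavioral data can secure an $e^{-1/e}$ fraction of the optimal utility, up to the stated error terms, and no larger constant is possible. Maximizing engagement secures no constant fraction.

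Several questions remain. Our lower bound approaches $e^{-1/e}$ as $p\to0$, and we have not determined the best constant for each fixed $p$. One survey does not improve the constant, and it would be useful to know what two or more achieve. We have also kept the width fixed within a session and left the user free to stay away. Varying the width mid-session, or reaching users through embedded media, gives observations that our lower bound does not cover. Finally, our guarantees use the independence of temptation and value, and the constant may change when the two are correlated.

## Appendix A: A Supplementary Lemma

**Lemma A.1.** *Let $0<a<b$, and let $f\in C^2[a,b]$ satisfy $f(a)=f(b)=0$. Suppose $-sf''(s)$ is nonnegative and nondecreasing. Then*
$$f\big(\kappa b+(1-\kappa)a\big)\ge\kappa f(t)\qquad\text{for all }t\in[a,b].$$

*Proof.* For $y\in[0,1]$, put $s=a+(b-a)y$ and $g(y)=f(s)$. Then
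$$-yg''(y)=(b-a)\,(1-a/s)\,\big(-sf''(s)\big)$$
is nonnegative and nondecreasing. In particular, $g$ is concave and nonnegative. We must show that $g(\kappa)\ge\kappa g(y)$.

For $y\ge\kappa$, concavity and $g(0)=0$ give $g(\kappa)\ge(\kappa/y)g(y)\ge\kappa g(y)$.

For $y<\kappa$, compare $g$ with $\psi(y)=y\ln(1/y)$, where $\psi(0)=0$. Let $A=g(\kappa)/\psi(\kappa)\ge0$ and $E=g-A\psi$. Then $E$ vanishes at $0$, $\kappa$ and $1$. Also $-yE''(y)=-yg''(y)-A$ is nondecreasing. So for some $y_0\in[0,1]$, the function $E$ is convex on $[0,y_0]$ and concave on $[y_0,1]$.

If $y_0\ge\kappa$, convexity gives $E\le0$ on $[0,\kappa]$. If $y_0<\kappa$, concavity and the zeros at $\kappa$ and $1$ give $E\le0$ on $[y_0,\kappa]$, and convexity extends this to $[0,y_0]$. In both cases, for $y<\kappa$,
$$g(y)\le A\psi(y)\le A/e=g(\kappa)/\kappa,$$
because $\psi(\kappa)=\kappa/e$. ∎

## Appendix B: An Example with Small Utility

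**Example: an additive loss is unavoidable.** Fix an even $n\ge4$, set $q=0$, and let $p\to0$. We define one instance for each $\theta\in\{1,\frac32\}$. Put $\beta=n+\frac12-\theta$. An option has value $\beta/p$ with probability $p^3$. Otherwise it has value $v_\theta$, where
$$v_1=\frac1{1-p}+p^3,\qquad v_{3/2}=1+\frac{3p}2 .$$
In both instances, $\tau_1<v_\theta<\tau_2$ and $\bar v=1+\theta p+O(p^2)>1$.

For $d\ge2$,
$$U_d=(1-s_d)\Big(\bar v-\frac1{s_d}\Big)+s_d\big(1-(1-p^3)^d\big)\Big(\frac\beta p-\frac1{s_d}\Big)^+ .$$
So $U_d/p^2\to d(n+\frac12-d)$ for $2\le d\le n$. For $d>n$, the bound $w_d\ge pd$ gives
$$U_d/s_d\le-dp^2\big(d-n-\tfrac12-O(p)\big)<0,$$
where the $O(p)$ term does not depend on $d$. At width one every item is accepted, so $U_1=\bar v-1/(1-p)$. This is $(n-\frac12+o(1))p^2$ for $\theta=1$, and $(\frac12+o(1))p$ for $\theta=\frac32$.

The two instances therefore have the same behavior. The user visits at widths $1,\dots,n$, with $\delta_1=0$ and $\delta_d=s_d(1-p^3)^d$ for $2\le d\le n$.

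For $\theta=1$, width one earns at most a $4/n+o(1)$ fraction of $\mathrm{OPT}$. For $\theta=\frac32$, every other width earns an $o(1)$ fraction. Since $n$ is arbitrary, without an additive term a deterministic behavioral rule guarantees no positive fraction of $\mathrm{OPT}$, and a randomized one guarantees at most $1/2$.
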